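# The Minimax Value of Negative Label Enhancement in Complementary Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-labeling methods for complementary label learning enlarge the set of classes that each instance is believed not to belong to. Li, Li and Jia (2025) bound the resulting excess risk in terms of the error rate $\epsilon$ and the average size $\bar s$ of the enlarged sets. Their bound contains a term that does not decrease with the sample size, and it is vacuous when two candidates remain on average. For uniformly drawn complementary labels, we determine the best possible bound up to universal constants, jointly in all parameters. It is attained by a learner that uses the enhancement procedure as a black box on held-out complementary-labeled data. The rate tends to zero for every $\epsilon$ and $\bar s$. With $K$ classes and one complementary label, an accurate enhancement that leaves a bounded number of candidates reduces the held-out sample complexity from order $K^2$ to order $K$. We also show that held-out data cannot be dispensed with in general, and we sharpen all three terms of the earlier bound for its original learner.

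## 1 Introduction

Weakly supervised learning replaces exact labels by annotations that are cheaper to collect. In complementary label learning (CLL), an annotation lists some of the $K$ classes that are wrong for the instance.

Two lines of earlier work are relevant. The first rewrites the classification risk through an unbiased risk estimator. Ishida et al. (2017; 2019) did this for one complementary label and Feng et al. (2020) for several. Their bounds vanish with the sample size, but they grow quickly with $K$ and do not improve when most classes are easy to rule out. Mai et al. (2026) address the dependence on $K$ by changing the annotation protocol.

The second line enlarges the supervision. Lin et al. (2023) share complementary labels between neighbors. For partial labels, He et al. (2024) bound the error of candidate pruning, and Fuchs and Kalinke (2025) prove coverage guarantees for it. The closest work is PLNL (Li, Li and Jia, 2025), which combines positive label guessing with negative label enhancement and then minimizes the loss averaged over the remaining candidates. For a $\rho$-Lipschitz loss bounded by $B$, its Theorem 1 states that with probability at least $1-\delta$,

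$$
R(\hat f)-R(f^*)\le 2\Delta B+4\rho K\,\mathfrak R_N(\mathcal F)+2KB\sqrt{\frac{\log(2/\delta)}{2N}},\qquad \Delta=1-\frac{1-\epsilon}{K-\bar s}. \tag{1}
$$

This gives consistency only if almost every true label is recovered. Its last two terms do not benefit from enhancement at all.

We ask what an enhancement of quality $(\epsilon,\bar s)$ is worth to the best learner. Our contributions are as follows.

- *A vanishing bound for any enhancement.* We give a bound that tends to zero for all $(\epsilon,\bar s)$ and improves with both (Theorem 1 and Corollary 1). When a constant fraction of the classes is given as complementary labels, it is $O\big(B\sqrt{(1+K\Delta)d/n}\big)$, where $d$ measures model complexity and $n$ is the held-out sample size.
- *A matching lower bound.* The rate is optimal up to universal constants for all parameter values, with no logarithmic gap (Theorem 2).
- *The role of held-out data.* We sharpen every term of (1) with the same learner and no added assumption (Theorem 3). We also show that no learner can attain our rate in general without additional examples (Theorem 4).

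## 2 Preliminaries

**Ordinary Multi-Class Classification.** Let $(x,y)\sim P$ with $y\in[K]$, and let the loss $\ell$ take values in $[0,B]$. The risk is $R(f)=\mathbb E\,\ell(f(x),y)$, and $f^*$ minimizes it over a class $\mathcal F$. Write $g_f(x,c)=\ell(f(x),c)/B$, and let $\mathfrak R_N$ denote expected Rademacher complexity. As usual, we assume measurability and the existence of minimizers. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to universal constants.

**Complementary Label Learning.** The learner observes independent copies of $(x,\bar Y)$ with $y\notin\bar Y$. Write $A=[K]\setminus\bar Y$. Except in Theorem 3, we make two standard assumptions.

**Assumption 1.** *Given $(x,y)$, the set $\bar Y$ is a uniform $s$-subset of $[K]\setminus\{y\}$, where $1\le s\le K-2$.*

**Assumption 2.** *For every finite sequence $(x_i,c_i)_{i\le m}$ and independent uniform signs $\sigma_i$, we have $\mathbb E\sup_f\sum_{i\le m}\sigma_i g_f(x_i,c_i)\le\Gamma\sqrt m$.*

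The first is the model of Ishida et al. (2017) and Feng et al. (2020), with fixed size. The second is the usual $m^{-1/2}$ bound on Rademacher complexity. For example, $\Gamma\lesssim\sqrt D$ if the loss class has pseudo-dimension $D$. Put

$$
d=\Gamma^2+\log\frac2\delta,\qquad q=\frac{s}{K-1},\qquad p=1-q,\qquad a_0=K-1-s,
$$

$$
q_k=\frac{s-k}{K-1-k}\quad(0\le k\le s),\qquad \theta_0=1,\qquad\theta_{k+1}=\theta_kq_k .
$$

Thus $\theta_k$ is the probability that $k$ given wrong labels all lie in $\bar Y$.

**Negative Label Enhancement.** We describe an enlarged negative set by its complement, the set of remaining candidates. An *enhancement algorithm*, such as PLNL, maps any dataset $(x_i,\bar Y_i)_{i\le N}$ to nonempty sets $S_i\subseteq A_i$. Its error rate and ambiguity are

$$
\hat\epsilon=\frac1N\sum_i\mathbb I(y_i\notin S_i),\qquad \hat a=\frac1N\sum_i(|S_i|-1)=K-1-\bar s .
$$

The learner in (1) minimizes $\sum_i|S_i|^{-1}\sum_{c\in S_i}\ell(f(x_i),c)$. We call it the *averaging learner*.

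An *enhancement rule* is a fixed map from pairs $(x,\bar Y)$ to nonempty sets $S\subseteq A$. Its error rate, ambiguity and mean number of false candidates are

$$
\epsilon=\mathbb P(y\notin S),\qquad a=\mathbb E|S|-1,\qquad u=\mathbb E|S\setminus\{y\}|=a+\epsilon .
$$

In this notation $\Delta=u/(1+a)$. We first treat rules, and then reduce algorithms to rules in Corollary 1.

## 3 Proposed Method

A rule may depend on $\bar Y$ in any way, so restricting an unbiased estimator to $S$ generally introduces bias. We therefore first convert the rule into sets that depend only on $x$.

### 3.1 Shortlist Selection

Fix $x$. Let $\mathbb P_c$ be the law of $(\bar Y,S)$ if the true label were $c$, and define

$$
\epsilon_c(x)=\mathbb P_c(c\notin S),\qquad u_c(x)=\mathbb E_c|S\setminus\{c\}| .
$$

These quantities are computed from the rule alone, without knowing $P$.

Let $r$ be the largest integer in $[0,s/2]$ with $\theta_r\ge1/4$. The *core* $T(x)$ consists of $r$ labels with the smallest $u_c(x)$. The *shortlist* is

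$$
H(x)=T(x)\cup\{c:\epsilon_c(x)\le 1/2\}.
$$

If $K\le5$, we instead take $T=\emptyset$ and $H=[K]$.

### 3.2 Gated Risk Estimators

For disjoint label sets $G=G(x)$ and $L=L(x)$ with $k=|G|<s$, define

$$
Z_f^{G,L}=\frac{\mathbb I(G\subseteq\bar Y)}{\theta_k}\sum_{c\in L}\Big(1-\frac{\mathbb I(c\in\bar Y)}{q_k}\Big)g_f(x,c). \tag{2}
$$

This is inverse-probability weighting (Horvitz and Thompson, 1952), and $Z^{\emptyset,[K]}$ is the estimator of Feng et al. (2020). The gate $G$ makes (2) vanish whenever $y\in G$, so those examples contribute no noise.

The *shortlist estimator* is

$$
Z^{\rm sh}=Z^{\emptyset,T}+Z^{T,H\setminus T}.
$$

The *corrected estimators* also account for labels outside the shortlist. Set $Z^{(0)}=Z^{\emptyset,[K]}$ and, for $1\le j<s$,

$$
Z^{(j)}=Z^{\rm sh}+Z^{G_j,[K]\setminus H},\qquad G_j=\begin{cases}H,&|H|\le j,\\ T,&|H|>j.\end{cases}
$$

Using predictions to reduce variance without adding bias is in the spirit of prediction-powered inference (Angelopoulos et al., 2023). Here, however, no true labels are available for the correction.

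### 3.3 Training

Take $n$ examples independent of the rule. Split them into $k_\delta$ equal blocks, discarding any remainder, where $k_\delta$ is the least odd integer that is at least $8\log(2/\delta)$. Let $\hat f_{\rm sh}$ and $\hat f_j$ minimize the median of the block means of $Z_f^{\rm sh}$ and $Z_f^{(j)}$, respectively. If $n<k_\delta$, output any element of $\mathcal F$.

## 4 Theoretical Analysis

### 4.1 Generalization Bound

Define

$$
\kappa_0=1,\qquad \kappa_j=\frac{a+\epsilon}{jp}+\frac{q\epsilon}{\theta_{j+1}}\quad(1\le j<s),\qquad \kappa=\min_{0\le j<s}\kappa_j,
$$

$$
\Psi_d(\epsilon,a)=\min\left\{1,\ \sqrt{\frac dn}+\min\Big\{a,\sqrt{\frac{a\,d}{qn}}\Big\}+\min\Big\{\epsilon,\sqrt{\frac{\kappa a_0d}{qn}}\Big\}\right\}. \tag{3}
$$

The three summands are the costs of ordinary estimation, remaining ambiguity and enhancement errors.

**Theorem 1.** *Under Assumptions 1 and 2, for every enhancement rule, every $P$ and every $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$.*

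*(a) The shortlist learner satisfies*
$$R(\hat f_{\rm sh})-R(f^*)\le 2\epsilon B+CB\sqrt{(1+u/q)\,d/n}.$$

*(b) For any fixed $0\le j<s$, the corrected learner satisfies*
$$R(\hat f_j)-R(f^*)\le CB\sqrt{(1+\kappa_ja_0/q)\,d/n}.$$

*(c) One of these learners or the averaging learner, chosen from $(K,s,\epsilon,a,d,n)$ alone, satisfies*
$$R(\hat f)-R(f^*)\le CB\,\Psi_d(\epsilon,a).$$

***Remark.*** The proof is in Appendix A. Under Assumption 2, the argument for (1) gives $2\Delta B+O(KB\sqrt{d/N})$. For $n=N$, part (a) is no worse in either term, up to the constant in the second, because $\epsilon\le\Delta$ and $1+u/q\le K^2$. Two special cases show the gain.

*One complementary label.* For $s=1$,

$$
\Psi_d\asymp\min\Big\{1,\ \sqrt{d/n}+\min\{a,\sqrt{Kad/n}\}+\min\{\epsilon,K\sqrt{d/n}\}\Big\}.
$$

If $a\asymp1$, then for small $\xi$, excess risk $O(\xi B)$ is reached with $n\asymp Kd/\xi^2$ whenever $\epsilon\le\xi$. Bound (1) is vacuous for $a\ge1$. By Theorem 2 with $a=a_0$, any worst-case bound that ignores the enhancement requires order $K^2d/\xi^2$ examples.

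*Many complementary labels.* Let $s\ge2$ and $q\ge1/4$. Then $\theta_2\ge q^2/2$, so $\kappa_1a_0/q\lesssim Ku$, while $\kappa_0a_0/q\lesssim K$. Since $\min\{1,u\}\le2\Delta$ (Appendix C), part (b) with the better of $j=0,1$ gives

$$
R(\hat f)-R(f^*)\le CB\sqrt{\frac{(1+K\Delta)\,d}{n}} .
$$

The additive term of (1) now only scales a vanishing quantity.

The theorem extends to algorithms, with no stability assumption.

**Corollary 1.** *Under Assumptions 1 and 2, take any enhancement algorithm for datasets of size $N$. There is a learner using $N-1+n$ complementary-labeled examples, chosen as in Theorem 1(c), such that*
$$\mathbb E R(\hat f)-R(f^*)\le CB\,\Psi_{\Gamma^2}(\mathbb E\hat\epsilon,\mathbb E\hat a).$$

### 4.2 Matching Lower Bound

**Theorem 2.** *Fix $1\le s\le K-2$, $\epsilon\in[0,1]$, $a\in[0,a_0]$, integers $n,D\ge1$ and $\delta\in(0,1/16)$. Let $\ell(z,y)=Bz_y$ for $z\in[0,1]^K$. There are a finite class $\mathcal F$ satisfying Assumption 2 with $\Gamma^2=D$, and an enhancement rule, with the following property.*

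*For every possibly randomized learner mapping $n$ examples to $\mathcal F$, there is a distribution under which the rule has error rate at most $\epsilon$ and ambiguity at most $a$, and*
$$\mathbb P\big(R(\hat f)-R(f^*)\ge B\,\Psi_d(\epsilon,a)/C\big)>\delta .$$

***Remark.*** The proof is in Appendix B. The bounds of Theorem 1 are nondecreasing in $(\epsilon,a)$, so (3) is the minimax rate. The rule in Theorem 2 needs no training data. The lower bound therefore also applies with $n$ replaced by the total sample size, and taking $n=N$ in Corollary 1 loses only a constant factor.

### 4.3 Learning Without Held-Out Data

We now return to the exact setting of (1).

**Theorem 3.** *Let $(x_i,y_i)_{i\le N}$ be i.i.d., and let the nonempty sets $S_i$ depend on them arbitrarily. With probability at least $1-\delta$, the averaging learner satisfies*

$$
R(\hat f)-R(f^*)\le B\min\{1,2\hat\epsilon+\hat a\}+2\mathfrak R_N(\ell\circ\mathcal F)+B\sqrt{\frac{2\log(1/\delta)}N}.
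$$

*Moreover, $\min\{1,2\hat\epsilon+\hat a\}\le2\big(1-\frac{1-\hat\epsilon}{K-\bar s}\big)$.*

***Remark.*** With the contraction step $\mathfrak R_N(\ell\circ\mathcal F)\le\rho\,\mathfrak R_N(\mathcal F)$ used for (1), both factors of $K$ disappear. Appendix C proves the theorem and shows that its first term is sharp. It also shows that the averaging learner can be inconsistent under Assumption 1 even when $\epsilon=0$. A different learner is therefore needed for Theorem 1.

Additional examples are needed as well.

**Theorem 4.** *Let $s=1$, and let $K\to\infty$ through even values with $N/K\to\infty$ and $N/K^2\to0$. There are a two-element class, an enhancement algorithm for $N$ examples and a family of distributions, under each of which $\hat\epsilon=0$ and $\mathbb E\hat a\le1+o(1)$. Every learner that maps $N$ examples to this class has, under one of these distributions, excess risk $B$ with probability at least $1/(4e)-o(1)$.*

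***Remark.*** The proof is in Appendix D. On the same family, Corollary 1 gives expected excess risk $O(B\sqrt{K/n})$. This tends to zero with only $n=o(N)$ further examples.

## 5 Conclusion

We determined the minimax excess risk of CLL given an enhancement of prescribed error rate and size. Neither remaining ambiguity nor enhancement errors need to leave a permanent bias.

The results are statistical. Computing a shortlist may take $\binom Ks$ evaluations of the rule, which is $K$ for one complementary label. The learners in Theorem 1(a,b) do not use $\epsilon$, $a$ or $\Gamma$, but the choice in part (c) uses these values or upper bounds on them. Non-uniform annotation is covered only by Theorem 3.

## A Proof of Theorem 1 and Corollary 1

Throughout the appendices we rescale so that $B=1$. The first lemma says that a rule with few false candidates has a small shortlist, except when the true label is in the core. The gate $T$ handles that exception.

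**Lemma 1.** *We have $\mathbb P(y\notin H(x))\le2\epsilon$. If $K\ge6$, then for every $x$ and every $y\notin T(x)$,*
$$p\,|H(x)\setminus\{y\}|\le48\,u_y(x).$$

*Proof.* The first claim is Markov's inequality, since $\mathbb E\epsilon_y(x)=\epsilon$.

For the second, fix $x$ and $y\notin T$, and put $T^+=T\cup\{y\}$. By the choice of $T$,

$$
\sum_{c\in T^+}u_c\le(r+1)u_y. \tag{4}
$$

Every $(K-s)$-set $A$ has the same probability $\binom{K-1}{s}^{-1}$ under each $\mathbb P_c$ with $c\in A$. Also $1/4\le\theta_r\le q^r\le e^{-rp}$, so $rp\le\log4$.

We first bound the core. Let $J=|A\cap T^+|$. Since $S$ is nonempty, $S\setminus\{c\}$ is empty for at most one $c$. Hence

$$
\sum_{c\in A\cap T^+}|S\setminus\{c\}|\ge\frac J2\,\mathbb I(J\ge2).
$$

Summing over $A$ with weight $\binom{K-1}{s}^{-1}$ gives

$$
\sum_{c\in T^+}u_c\ge\frac12\sum_{c\in T^+}\mathbb P_c(J\ge2)=\frac{r+1}2(1-\theta_r).
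$$

As $1-e^{-v}\ge v/2$ on $[0,\log4]$, (4) yields

$$
rp\le4u_y. \tag{5}
$$

Suppose that $\theta_{r+1}<1/4$. For $c\in H\setminus T^+$,

$$
\frac12\le\mathbb P_c(c\in S)\le\theta_{r+1}+\sum_{b\in T^+}\mathbb P_c(c\in S,\ b\in A)=\theta_{r+1}+\sum_{b\in T^+}\mathbb P_b(c\in S).
$$

The equality holds because $S\subseteq A$ and the laws $\mathbb P_b,\mathbb P_c$ agree on $\{b,c\in A\}$. Summing over $c$ and using (4) gives $|H\setminus T^+|\le4(r+1)u_y$. With (5),

$$
p|H\setminus\{y\}|\le4u_y+4(1+\log4)u_y\le14u_y .
$$

Suppose instead that $\theta_{r+1}\ge1/4$. Then $q\ge1/4$, and maximality of $r$ gives $s\le2r+1$. Thus $K-1\le8r+4$. Since $K\ge6$, we get $r\ge1$ and $K-1\le12r$. By (5), $p|H\setminus\{y\}|\le12rp\le48u_y$. ∎

The next lemma is the classical passage from equal to arbitrary weights in type-2 inequalities.

**Lemma 2.** *For fixed points $z_i=(x_i,c_i)$ and independent centered variables $\zeta_i$,*
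$$\mathbb E\sup_f\sum_i\zeta_ig_f(z_i)\le\sqrt\pi\,\Gamma\Big(\sum_i\mathbb E\zeta_i^2\Big)^{1/2}.$$

*Proof.* Given weights $b_i\ge0$, repeat $z_i$ exactly $\lfloor Mb_i^2\rfloor$ times in Assumption 2 and divide by $\sqrt M$. The supremum is a Lipschitz function of finitely many normalized sums with bounded second moments. Letting $M\to\infty$, the central limit theorem gives

$$
\mathbb E\sup_f\sum_ib_i\gamma_ig_f(z_i)\le\Gamma\|b\|_2
$$

for independent standard Gaussians $\gamma_i$. Writing $\gamma_i=\sigma_i|\gamma_i|$, Jensen's inequality gives the same bound for signs, with an extra factor $\sqrt{\pi/2}$. Finally, symmetrize with independent copies $\zeta_i'$, apply the sign bound conditionally with $b_i=|\zeta_i-\zeta_i'|$, and use Jensen's inequality again. ∎

**Lemma 3.** *Let $Z_f=Z_f^{G,L}$, $k=|G(x)|$ and*

$$
v(x,y)=\mathbb I(y\notin G)\Big(\frac{\mathbb I(y\in L)}{\theta_k}+\frac{(1-q_k)|L\setminus\{y\}|}{\theta_{k+1}}\Big),\qquad V=\mathbb Ev(x,y).
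$$

*Then $\mathbb E[Z_f\mid x,y]=\mathbb I(y\in L)g_f(x,y)$ and $\mathbb EZ_f^2\le4V$. For $m$ independent examples,*
$$\mathbb E\sup_f\sum_{i\le m}\sigma_iZ_{f,i}\le6\Gamma\sqrt{mV}.$$

*Proof.* Condition on $(x,y)$ and let $I=\mathbb I(G\subseteq\bar Y)$. Then $\mathbb P(I=1)=\theta_k\mathbb I(y\notin G)$. Given $I=1$, the set $\bar Y\setminus G$ is a uniform subset of size $l=s-k$ of $\Omega=[K]\setminus(G\cup\{y\})$. Here $M=|\Omega|$ satisfies $l=Mq_k$ and $0<l<M$.

We use the coupling of Hájek (1960). Order $\Omega$ uniformly at random subject to $\bar Y\setminus G$ coming first. Draw $\nu\sim{\rm Bin}(M,q_k)$ independently, and let $\xi_c$ indicate that $c$ is among the first $\nu$ elements. Given $(x,y)$ and $I=1$, the $\xi_c$ are independent Bernoulli$(q_k)$ variables.

Put $b=\mathbb E(\nu-l)_+=\mathbb E(l-\nu)_+$. Then $\mathbb E[\xi_c\mid\bar Y]$ equals $1-b/l$ for $c\in\bar Y$ and $b/(M-l)$ otherwise. Equivalently,

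$$
\mathbb E[\xi_c-q_k\mid\bar Y]=\lambda\big(\mathbb I(c\in\bar Y)-q_k\big),\qquad\lambda=1-\frac b{Mq_k(1-q_k)}.
$$

Since $\nu-l$ is an integer, $2b=\mathbb E|\nu-l|\le\mathbb E(\nu-l)^2=Mq_k(1-q_k)$. Hence $\lambda\ge1/2$. We therefore have $Z_f=\mathbb E[Z_f'\mid x,y,\bar Y]$, where

$$
Z_f'=\frac{I\,\mathbb I(y\in L)}{\theta_k}g_f(x,y)-\frac I{\lambda\theta_{k+1}}\sum_{c\in L\setminus\{y\}}(\xi_c-q_k)g_f(x,c).
$$

The conditional mean follows at once. The expected sum of squared coefficients is at most $V$ in the first term, and at most $4V$ in both terms together. Cross terms have mean zero, so $\mathbb EZ_f^2\le\mathbb EZ_f'^2\le4V$.

For the last claim, Jensen's inequality lets us replace $Z$ by $Z'$. Apply Lemma 2 to the first terms, conditionally on all $(x_i,y_i,I_i)$. Apply it to the second terms, conditionally on these and on the signs. Taking expectations gives at most $\sqrt\pi\,\Gamma(\sqrt{mV}+\sqrt{4mV})\le6\Gamma\sqrt{mV}$. ∎

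The following uniform median-of-means bound is known (Lugosi and Mendelson, 2018; Lerasle, 2019, Section 3.4). We include the proof for the form we need.

**Lemma 4.** *Suppose $\mathbb EZ_f^2\le W$ for all $f$, and $\mathbb E\sup_f\sum_{i\le m}\sigma_iZ_{f,i}\le\Gamma\sqrt{mW}$ for all $m$. If $n\ge k_\delta$, then with probability at least $1-\delta$ the median of the block means is within $C\sqrt{Wd/n}$ of $\mathbb EZ_f$ for all $f$.*

*Proof.* Let $k=k_\delta$, $b=\lfloor n/k\rfloor$ and

$$
\tau=65\Gamma\sqrt{W/(kb)}+6\sqrt{W/b}\lesssim\sqrt{Wd/n}.
$$

Let $\bar Z_{f,l}$ be the centered mean of block $l$, and let $\psi(z)=\min\{1,(2z/\tau-1)_+\}$. Chebyshev's inequality gives $\mathbb E\psi(\bar Z_{f,l})\le1/9$. Symmetrization over blocks, contraction, and symmetrization within blocks give

$$
\mathbb E\sup_f\frac1k\sum_l\big(\psi(\bar Z_{f,l})-\mathbb E\psi(\bar Z_{f,l})\big)\le\frac8\tau\,\Gamma\sqrt{\frac W{kb}}\le\frac8{65}.
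$$

By McDiarmid's inequality, this supremum exceeds its mean by $1/4$ with probability at most $e^{-k/8}\le\delta/2$. Outside that event, for every $f$, the fraction of blocks with $\bar Z_{f,l}\ge\tau$ is at most $1/9+8/65+1/4<1/2$. Apply the same argument to $-Z_f$. ∎

We now prove the theorem. If $n<k_\delta$, then $d/n\gtrsim1$ and there is nothing to prove. By Lemma 3, a sum of at most three estimators of the form (2) satisfies Lemma 4 with $W$ a universal multiple of the sum of their values of $V$.

The estimator $Z^{\emptyset,[K]}$ has $V=1+a_0/q$. This proves (b) for $j=0$. It also proves (a) and (b) for $K\le5$, where $1+a_0/q\le13$. Assume $K\ge6$ in the next two parts.

**Part (a).** For $Z^{\emptyset,T}$ we have $v\le1+rp/q\le7$, because $r\ge1$ implies $q\ge1/4$. Since $r\le s/2$, we have $\theta_{r+1}\ge q/8$ and $1-q_r\le2p$. For $Z^{T,H\setminus T}$, Lemma 1 then gives

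$$
v\le4+\mathbb I(y\notin T)\frac{16p|H\setminus\{y\}|}{q}\le4+\frac{768\,u_y(x)}q .
$$

Thus $W\lesssim1+u/q$. Moreover, for every $f$,

$$
0\le R(f)-\mathbb EZ_f^{\rm sh}=\mathbb E\big[\mathbb I(y\notin H)g_f(x,y)\big]\le2\epsilon .
$$

Because this bias is one-sided, it adds at most $2\epsilon$ to the excess risk. Lemma 4 proves (a).

**Part (b).** Lemma 3 gives $\mathbb EZ_f^{(j)}=R(f)$. Since $1-q_k=a_0/(K-1-k)$, every estimator (2) has

$$
v\le\mathbb I(y\notin G)\,\frac{2a_0}{\theta_{k+1}} .
$$

For the additional term $Z^{G_j,[K]\setminus H}$ this yields

$$
V\le\frac{2a_0}{\theta_{j+1}}\,\mathbb P(y\notin H)+\frac{16a_0}q\,\mathbb P(y\notin T,\ |H|>j).
$$

The first probability is at most $2\epsilon$. On the second event, Lemma 1 gives $u_y(x)\ge jp/48$, so its probability is at most $48u/(jp)$. Hence $V\lesssim\kappa_ja_0/q$. Also $jp\le a_0$ implies $u\le\kappa_ja_0$. Altogether $W\lesssim1+\kappa_ja_0/q$, and Lemma 4 proves (b).

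**Part (c).** Apply the averaging learner to $S_i=S(x_i,\bar Y_i)$. In (9) of Appendix C, the $\chi_i\in[0,2]$ are then i.i.d. with mean at most $2\epsilon+a\le2u$. Hoeffding's inequality and the deviation bound following (9) give excess risk $O(u+\sqrt{d/n})$.

Put $z=d/(qn)$. If $\sqrt{\kappa a_0z}\le\epsilon$, use (b) with a minimizing $j$. Otherwise the third summand of (3) is $\epsilon$. The better of (a) and the averaging bound is then at most a constant times

$$
\sqrt{d/n}+\epsilon+\min\{u,\sqrt{uz}\}\le\sqrt{d/n}+2\epsilon+\min\{a,\sqrt{az}\},
$$

by subadditivity of the concave function $v\mapsto\min\{v,\sqrt{vz}\}$. The excess risk is also at most $1$. ∎

**Proof of Corollary 1.** Fix the first $N-1$ examples, the random seed of the algorithm and a uniform position in $[N]$. Define $S(x,\bar Y)$ by inserting $(x,\bar Y)$ at that position and reading off the set that the algorithm assigns to it. This rule is independent of the other $n$ examples. With a fresh example inserted, the dataset is i.i.d., so $\mathbb E\epsilon=\mathbb E\hat\epsilon$ and $\mathbb Ea=\mathbb E\hat a$.

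Minimize sample means in place of medians. Conditionally on the rule, symmetrization and the bounds on $W$ above give (a) and (b) in expectation, with $\Gamma^2$ in place of $d$. For the averaging learner, (9) gives $2\epsilon+a+2\Gamma/\sqrt n$. Each of these bounds is concave in $(\epsilon,a)$. Apply Jensen's inequality and choose the learner as in part (c), using $(\mathbb E\hat\epsilon,\mathbb E\hat a)$. ∎

## B Proof of Theorem 2

We use Assouad's method and a two-point test (Tsybakov, 2009, Chapter 2).

A *template* consists of laws $Q_\gamma$ of a pair $(w,y)$, for $|\gamma|\le1/2$, and a function $h(w,y)\in[-1,1]$ with $\mathbb E_\gamma h=\mu\gamma$. The observation $(w,\bar Y)$ must have density $1+\gamma\phi$ relative to its law at $\gamma=0$, with $|\phi|\le1$ and $\mathbb E_0\phi^2\le I$.

Given a template and $\beta\in(0,1]$, take instances $x=(i,w)$, where each $i\in[D]$ has probability $\beta/D$. For $\omega\in\{\pm1\}^D$, let $P_\omega$ use $Q_{\omega_i\gamma}$ in cell $i$. The remaining mass goes to one instance with label $1$, $S=\{1\}$ and zero loss. Let $\mathcal F=\{f_\nu:\nu\in\{\pm1\}^D\}$, with

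$$
g_{f_\nu}((i,w),y)=\frac{1-\nu_ih(w,y)}2 .
$$

Cauchy–Schwarz over the cells gives Assumption 2 with $\Gamma=\sqrt D$. Whenever a prescribed set $S$ is empty or not contained in $A$, the rule returns the least element of $A$.

**Lemma 5.** *Every learner has, under some such $P_\omega$ and with probability greater than $\delta$, excess risk at least a universal multiple of*
$$\min\Big\{\beta\mu,\ \sqrt{\beta\mu^2d/(nI)}\Big\}.$$

*Proof.* For $\gamma>0$, the excess risk of $f_\nu$ is $\beta\mu\gamma$ times the fraction of coordinates in which $\nu$ and $\omega$ differ. The KL divergence between the observation laws at $\pm\gamma$ is at most their $\chi^2$ divergence, which is at most $8\gamma^2I$.

First take $\gamma=\min\{\frac12,\frac14\sqrt{D/(n\beta I)}\}$. The samples for neighboring $\omega$ have KL divergence at most $1/2$, hence total variation distance at most $1/2$. For uniform $\omega$, each coordinate is wrong with probability at least $1/4$. So at least $1/8$ of them are wrong with probability at least $1/7>\delta$.

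Next take $\gamma=\min\{\frac12,\frac14\sqrt{\log(1/\delta)/(n\beta I)}\}$ and $\omega=\pm(1,\dots,1)$. The KL divergence is at most $\frac12\log(1/\delta)$. By the Bretagnolle–Huber inequality, every test has maximal error probability at least $\frac14e^{-\rm KL}\ge\frac14\sqrt\delta>\delta$. Under one of these two laws, at least half of the coordinates are therefore wrong with probability greater than $\delta$.

Use the larger of the two bounds, noting that $\max\{D,\log(1/\delta)\}\gtrsim d$. ∎

It suffices to obtain each summand of (3), truncated at $1$, and then use the construction for the largest.

**Ordinary estimation.** Let $y=1$ and $S=\{1\}$. Let $h=w=\pm1$ with probabilities $(1\pm\gamma)/2$. The error rate and ambiguity are zero. Taking $\beta=\mu=I=1$ gives $\min\{1,\sqrt{d/n}\}$.

The other two templates have no feature $w$. Put $t=K-s=a_0+1$, let $U$ be the uniform law on $t$-subsets of $[K]$, and write $h(A)=\sum_{c\in A}h(c)$. If $y\sim\eta$, then $A$ has law $\frac Kt\eta(A)U(A)$.

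**Remaining ambiguity.** Assume $a>0$. Take a set $L$ of $2k$ labels. Let $h$ be $+1$ on half of $L$, $-1$ on the other half and zero elsewhere. Let $\eta_\gamma(c)=(1+\gamma h(c))/(2k)$ on $L$, and let $S=A\cap L$. Then $\mu=1$, the error rate is zero and the ambiguity is $\beta(2k-1)p$.

With $J=|A\cap L|$, we have $\phi=h(A)/J$ and $\mathbb E_U[h(A)^2\mid J]=J(2k-J)/(2k-1)$. Since $\mathbb E_U(2k-J)=2ks/K$,

$$
\mathbb E_0\phi^2=\frac K{2kt}\,\mathbb E_U\Big[\mathbb I(J>0)\frac{2k-J}{2k-1}\Big]\le\frac s{t(2k-1)}. \tag{6}
$$

If $a\le1$, take $k=1$ and $\beta=a$. Directly, $\mathbb E_0\phi^2=\mathbb P_0(J=1)=q$.

If $a>1$, take $\beta=1$ and let $2k-1$ be the largest odd integer not exceeding $a/p$. Since $1\le a/p\le K-1$, we have $2k\le K$ and $2k-1\ge a/(3p)$. As $s/t\le q/p$, (6) allows $I=3q/a$.

In both cases Lemma 5 gives a multiple of $\min\{1,a,\sqrt{ad/(qn)}\}$.

**Enhancement errors.** Assume $\epsilon>0$ and write $u=a+\epsilon$. Since $\theta_{j+1}\le q$, we have $\epsilon\le\kappa\le1$. Set

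$$
\beta=\kappa/8,\qquad\mu=\epsilon/(2\kappa)\le1/2 .
$$

Let $j$ be the least integer in $\{1,\dots,s\}$ with $\theta_{j+1}\le4q\mu$. It exists because $\theta_{s+1}=0$. If $j\ge2$, minimality gives $\kappa\le\kappa_{j-1}\le\frac u{(j-1)p}+\frac\kappa2$. Hence, in all cases,

$$
\kappa(j-1)p\le2u. \tag{7}
$$

If $j>K/2$, then $q>1/2$, and (7) gives $\kappa a_0\le4u$. The third summand of (3) is then at most three times the second if $a\ge\epsilon$, and at most four times the first otherwise. So assume $j\le K/2$.

Take disjoint label sets $H$ and $L$, where $|H|=j$ and $|L|=2k$ is the largest even integer not exceeding $K-j$. Since $K-j\ge2$, we have $2k\ge K/3$ and $2k-1\ge(K-1-j)/2$. With $h$ balanced on $L$ as before, let

$$
\eta_\gamma(c)=\frac{1-\mu}j\quad(c\in H),\qquad\eta_\gamma(c)=\frac{\mu(1+\gamma h(c))}{2k}\quad(c\in L).
$$

The rule depends on which of $a$ and $\epsilon$ is larger.

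- If $a\ge\epsilon$, take $S=A\cap H$. The error rate is at most $\beta\mu=\epsilon/16$. By (7), the ambiguity is at most $\beta(j-1)p\le u/4\le a$.
- If $a<\epsilon$, keep only the least element of $A\cap H$. The ambiguity is zero, and the error rate is at most $\beta\mu+\beta(j-1)p\le\epsilon/16+u/4\le\epsilon$.

It remains to bound the second moment of $\phi=\mu h(A)/(2k\,\eta_0(A))$. Now let $J=|A\cap H|$.

The event $J=0$ has probability $\mu\theta_j$. Conditionally on it, we have the previous template with $K-j$ classes and $s-j$ complementary labels. By (6),

$$
\mathbb E_0[\phi^2\,\mathbb I(J=0)]\le\mu\theta_j\frac{s-j}{t(2k-1)}\le\frac{2\mu\theta_{j+1}}t\le\frac{8q\mu^2}{a_0}. \tag{8}
$$

On $J\ge1$ we have $\eta_0(A)\ge J/(2j)$. Under $U$ and given $J$, the set $A\setminus H$ is a uniform subset of $[K]\setminus H$ of size at most $a_0$, and its complement there has size at most $s$. Since $h$ sums to zero and $|h|\le1$, the variance formula for sampling without replacement gives

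$$
\mathbb E_U[h(A)^2\mid J]\le\min\{s,a_0\}\le2qa_0 .
$$

The identity $\binom ji/(i+1)=\binom{j+1}{i+1}/(j+1)$ and Vandermonde's identity give

$$
\mathbb E_U\frac{\mathbb I(J\ge1)}J\le2\,\mathbb E_U\frac1{J+1}\le\frac{2(K+1)}{(j+1)(t+1)}\le\frac{2K}{jt}.
$$

Therefore

$$
\mathbb E_0[\phi^2\,\mathbb I(J\ge1)]\le\frac Kt\cdot\frac{\mu^2}{(2k)^2}\cdot2j\cdot2qa_0\cdot\frac{2K}{jt}\le\frac{72q\mu^2}{a_0}.
$$

Together with (8), this allows $I=80q\mu^2/a_0$. Lemma 5 gives a multiple of $\min\{\epsilon,\sqrt{\kappa a_0d/(qn)}\}$, which concludes the proof. ∎

## C Proof of Theorem 3

The $\ell_1$ distance between the point mass at $y_i$ and the uniform law on $S_i$ is

$$
\chi_i=2\Big(1-\frac{\mathbb I(y_i\in S_i)}{|S_i|}\Big)\le2\,\mathbb I(y_i\notin S_i)+|S_i|-1,
$$

because $2(1-1/m)\le m-1$ for every integer $m\ge1$.

The function $g_{\hat f}-g_{f^*}$ takes values in $[-1,1]$. By the definition of $\hat f$, its empirical mean under these uniform laws is nonpositive. Its mean under the empirical law $P_N$ of the true pairs is therefore at most $\frac1N\sum_i\chi_i$. Hence, for every choice of the sets,

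$$
R(\hat f)-R(f^*)\le\frac1N\sum_i\chi_i+\sup_f\,(P-P_N)(g_f-g_{f^*}). \tag{9}
$$

The supremum does not involve the sets. Its mean is at most $2\mathfrak R_N(\ell\circ\mathcal F)$ by symmetrization. By McDiarmid's inequality, it exceeds its mean by $\sqrt{2\log(1/\delta)/N}$ with probability at most $\delta$. Since the excess risk is at most $1$, the bound follows.

For the comparison with (1), drop the hats and recall that $\Delta=(a+\epsilon)/(1+a)$. If $2\epsilon+a\ge1$, then $2\Delta\ge1$. Otherwise,

$$
(2\epsilon+a)(1+a)=2\epsilon+a+a(2\epsilon+a)\le2(a+\epsilon).
$$

In both cases $\min\{1,2\epsilon+a\}\le2\Delta$. ∎

**Sharpness.** Let $2\epsilon+a\le1$ and $y=1$. On an instance of mass $2\epsilon+a$, let $f^*$ and $f$ have losses $(0,1)$ and $(1,0)$ on labels $(1,2)$. Assign there the sets $\{1\}$, $\{2\}$ and $\{1,2\}$ with overall probabilities $\epsilon$, $\epsilon$ and $a$. Elsewhere let the two functions agree and $S=\{1\}$. By symmetry, $f$ is an empirical minimizer with probability at least $1/2$, and its excess risk is $2\epsilon+a$.

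**Inconsistency of averaging.** Under Assumption 1, let $s=1$, $y=1$ and $S=A\cap\{1,2\}$, so that $\epsilon=0$. Give $f^*$ and $f$ losses $(0,1)$ and $(1/4,0)$. Their expected averaged losses are $p/2\ge1/4$ and $(1-p/2)/4<1/4$. The averaging learner therefore converges to $f$, whose excess risk is $1/4$.

## D Proof of Theorem 4

Split $[K]$ into halves $L_+$ and $L_-$, and let $g_{f_\pm}(x,c)=\mathbb I(c\notin L_\pm)$. Take $M=\lceil e^{N/K}/2\rceil$ indices of each sign. An instance $x=(x_\iota)$ has independent coordinates, with $x_\iota$ uniform on the half that has the sign of $\iota$. The label is $y=x_{\iota^*}$ for an unknown index $\iota^*$. The function with the sign of $\iota^*$ has risk $0$, and the other has risk $1$.

Call $\iota$ a *survivor* if $x_{i,\iota}\ne\bar y_i$ for all $i\le N$. The algorithm returns $S_i=\{x_{i,\iota}:\iota\text{ a survivor}\}$, or the least element of $A_i$ if there are none. The true index always survives. Thus $\hat\epsilon=0$, and $\hat a$ is at most the number of false survivors.

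Let $N_\pm$ count the complementary labels in $L_\pm$. Each is binomial with $N$ trials and success probability $\frac12+O(1/K)$. Given all $(y_i,\bar y_i)$, the false indices survive independently, with probability $(1-2/K)^{N_\pm}$ according to their sign. Since $N=o(K^2)$,

$$
\mathbb E(1-2/K)^{N_\pm}=\big(1-1/K+O(K^{-2})\big)^N=(1+o(1))e^{-N/K}.
$$

As $N/K\to\infty$, we have $Me^{-N/K}\to1/2$. Hence $\mathbb E\hat a\le1+o(1)$.

Moreover, $N_\pm=N/2+O_{\mathbb P}(N/K+\sqrt N)=N/2+o_{\mathbb P}(K)$. So $M(1-2/K)^{N_\pm}\to1/2$ in probability. The numbers of false survivors of the two signs therefore converge to independent Poisson variables with mean $1/2$. With probability tending to $1/(2e)$, there is exactly one false survivor, and its sign is opposite to that of $\iota^*$.

Under a uniform prior on $\iota^*$, the posterior is uniform on the survivors. When the survivors are one index of each sign, every learner picks the wrong function with conditional probability $1/2$. Its average error probability is thus at least $1/(4e)-o(1)$, and the same holds for some fixed $\iota^*$. ∎
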